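\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}

\title{A Simple Proof for Outsourced Feature Selection\\ Based on Fully Homomorphic Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency-based feature selection discards features from training data as long as the remaining ones determine the class. Wakiyama, I, and Sakamoto showed that CWC, a standard algorithm for this task, can be simulated under fully homomorphic encryption in $O(kn\log^3 n)$ time and $O(kn)$ space for $k$ features and $n$ samples. Their proof follows several arrays through successive stable sorts and shows that they can be kept aligned. This study gives a short proof of the same result in which no order has to be maintained. The simulation consists of three recurrences in one operation, which replaces each entry of a column by its rank. The only result quoted is Batcher's sorting network. As a by-product, applying the recurrences to blocks of features gives $O(kn\log^2 n)$ time and $O(kn)$ encrypted bits of space.
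\end{abstract}

\section{Introduction}

Training data often has far more features than are needed to predict its class, and feature selection removes the superfluous ones before a model is learned. The algorithm CWC~\cite{Shin2011,Shin2017} does so greedily. It visits each feature once and deletes it if the other remaining features still determine the class.

Suppose that the data is confidential and that its owner wants an outside analyst to run CWC. With \emph{fully homomorphic encryption} (FHE)~\cite{Gentry2009,Chillotti2020}, the owner sends the encrypted data and receives the encrypted answer, with no communication in between. The analyst can neither branch on the data nor follow a pointer that depends on it. The problem is therefore to compute the output of CWC by a short, fixed sequence of bit operations.

Each of the $k$ tests made by CWC can be carried out by sorting the $n$ samples. However, a sample has $k$ bits, so the total cost is quadratic in $k$. The main theorem of Wakiyama, I, and Sakamoto~\cite[Theorem~2]{Wakiyama2025} is that $O(kn\log^3 n)$ time and $O(kn)$ space suffice. The purpose of this study is to prove that result more simply.

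\section{Related Works and Our Contributions}

Ono et al.~\cite{Ono2022} gave the first simulation of CWC on ciphertexts. They summarize every suffix of the feature list in a backward pass and accumulate the selected features in a forward pass. A summary has one bit for each pair of samples of opposite classes, so the cost is $O(kn^2)$.

Wakiyama et al.~\cite{Wakiyama2025} summarize a set of features by one $\log n$-bit label per sample. They sort the whole table to label its prefixes, and then re-sort stably by one feature at a time to label the selected suffixes. The two kinds of labels thus lie in different row orders, related by an encrypted permutation that changes in every round. The main work of their correctness proof is to show that this permutation and its inverse restore the alignment and leave the rows suitably sorted. This reduces their algorithm to a naive one, which a separate theorem reduces to CWC. We know of no other proof of their result.

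Our proof (Lemma~\ref{lem:rank} and Theorem~\ref{thm:main}) rests on the observation that prefix labels, suffix labels, and the consistency test are all instances of one operation, $\rank$, which accepts rows in any order and leaves them in place. This removes the initial sort of the table, the stability requirement, the invariant on the row order, the permutation carried between rounds, and the intermediate algorithm. What remains to be checked is only which rows have equal labels. The theorem in~\cite{Wakiyama2025} is worded for the pseudocode given there. We obtain its conclusion with a shorter algorithm, which is also deterministic and exact, and which meets the same bounds in the same model for all $k$ and $n$.

The ingredients are not new. The two passes come from~\cite{Ono2022}. Short labels obtained by a scan, and deletion of a feature by multiplying it by an encrypted bit, are used in~\cite{Wakiyama2025}. Repeatedly renaming pairs by small integers is the technique of Karp, Miller, and Rosenberg~\cite{Karp1972}. Testing a dependency by asking whether an extra attribute refines a partition is standard in databases~\cite{Huhtala1999}, and Cao et al.~\cite{Cao2023} compute such partitions by oblivious sorting in a client--server protocol.

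Table~\ref{tab:compare} lists the bounds. Its last line is an additional result, on which the proof of Theorem~\ref{thm:main} does not depend. The time bound in that line could also be reached by using the impractically large AKS network~\cite{Ajtai1983} in~\cite{Wakiyama2025}, whereas we need only Batcher's networks.

\begin{table}[H]
\centering
\caption{Simulations of CWC on ciphertexts for a given order of features.\label{tab:compare}}
\begin{tabular}{lll}
\hline
\textbf{Algorithm} & \textbf{Time} & \textbf{Space}\\
\hline
Ono et al.~\cite{Ono2022} & $O(kn^2)$ & $O(kn^2)$ bits\\
Wakiyama et al.~\cite{Wakiyama2025} & $O(kn\log^3 n)$ & $O(kn)$ words\\
Theorem~\ref{thm:main} & $O(kn\log^3 n)$ & $O(kn)$ words\\
Theorem~\ref{thm:improved} & $O(kn\log^2 n)$ & $O(kn)$ bits\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Consistency-Based Feature Selection}

A \emph{column} is an array $X[1..n]$ of bit strings of a common length, called its \emph{width}. We write $(X,Y)$ for the row-by-row concatenation of two columns. As in~\cite{Wakiyama2025}, the dataset $(D,F,C)$ is binary: $D$ is a set of $n$ rows, and the features $F=\{f_1,\ldots,f_k\}$ and the class $C$ are columns of width one. A set of features is identified with the concatenation of its members.

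A column $X$ is \emph{consistent} if $X[i]=X[j]$ implies $C[i]=C[j]$. We write $X\sim Y$ if
\[
X[i]=X[j]\iff Y[i]=Y[j]\qquad\text{for all } i,j.
\]
Clearly, $X\sim Y$ implies $(X,Z)\sim(Y,Z)\sim(Z,Y)$ for every $Z$, and it implies that $X$ is consistent iff $Y$ is.

Algorithm~\ref{alg:cwc} is CWC. If $F$ is consistent, then $G$ stays consistent throughout. The output is also minimal, because removing any $f_t$ from it leaves a subset of the set found inconsistent at step $t$. Any other prescribed order of visits, such as the order $f_k,\ldots,f_1$ used on ciphertexts in~\cite{Wakiyama2025}, is obtained by renumbering the features.

\begin{algorithm}[H]
\caption{CWC~\cite{Shin2011} on plaintexts\label{alg:cwc}}
\begin{algorithmic}[1]
\STATE $G\leftarrow F$;
\FOR{$t=1,\ldots,k$}
\STATE \textbf{if} $G\setminus\{f_t\}$ is consistent \textbf{then} delete $f_t$ from $G$;
\ENDFOR
\RETURN $G$;
\end{algorithmic}
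\end{algorithm}

\subsection{Computation on FHE}

The data is encrypted bit by bit, and FHE evaluates XOR and AND on encrypted bits and constants. An \emph{algorithm on ciphertexts} is a sequence of these operations that depends only on $k$ and $n$. It \emph{simulates} CWC if it outputs encrypted bits $b_1,\ldots,b_k$ such that $b_t=1$ iff CWC keeps $f_t$. We leave encryption out of the notation, and write $[P]\in\{0,1\}$ for the truth value of $P$.

Time is the number of bit operations. Unless bits are specified, space is counted in words of $O(\log n)$ encrypted bits. This is the convention of~\cite{Wakiyama2025}, whose algorithm stores $kn$ labels of $\log n$ bits. The usual circuits add, compare, or conditionally swap $\ell$-bit strings in $O(\ell)$ time.

We assume $n=2^w$ with $w\ge 1$. This can be arranged by repeating a row, which at most doubles $n$ and does not affect the consistency of any set of features.

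\section{Method}

\subsection{Ranking on FHE}

Batcher's network~\cite{Batcher1968} sorts $n$ records in place by a fixed sequence of $O(nw^2)$ compare-and-swap steps. Hence $\ell$-bit records can be sorted on ciphertexts in $O(\ell nw^2)$ time. The order in which ties come out will never matter.

For a column $X$, define the column $\rank(X)$ by
\[
\rank(X)[i]=\text{the number of distinct values in $X$ lexicographically smaller than $X[i]$}.
\]
Its entries are less than $n$, so it can be stored with width $w$ however wide $X$ is.

\begin{lemma}\label{lem:rank}
For every column $X$, the following hold.
\begin{enumerate}
\item[(a)] $\rank(X)\sim X$.
\item[(b)] $X$ is consistent iff $\rank(X,C)=\rank(X)$.
\item[(c)] If $X$ has width $O(w)$, then $\rank(X)$ can be computed on ciphertexts in $O(nw^3)$ time and $O(n)$ space.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Equal values have equal ranks, and a larger value has a larger rank.

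(b) If $X$ is consistent, appending the class is an order-preserving bijection from the values of $X$ to those of $(X,C)$, so the ranks agree. Conversely, if the ranks agree, then $(X,C)\sim X$ by (a), so $X$ is consistent.

(c) Sort the pairs $(X[i],i)$ into $(x_1,i_1),\ldots,(x_n,i_n)$. Put $r_1=0$ and $r_j=r_{j-1}+[x_j\ne x_{j-1}]$ for $j\ge2$, so that $r_j=\rank(X)[i_j]$. Sorting the pairs $(i_j,r_j)$ leaves $\rank(X)$ in the second components. This takes two sorts and one scan of $n$ records of $O(w)$ bits.
\end{proof}

\subsection{A Simple Algorithm for Private CWC}

Algorithm~\ref{alg:simple} is the entire simulation. The column $R_t$ stands for the features to the right of $f_t$, and $L_t$ for the kept features to its left. The product $b_tf_t$ is the column $f_t$ if $b_t=1$ and the zero column otherwise. Table~\ref{tab:example} shows a run.

\begin{algorithm}[H]
\caption{Private CWC by ranking\label{alg:simple}}
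\begin{algorithmic}[1]
\STATE $L_1\leftarrow(0,\ldots,0)$; $R_k\leftarrow(0,\ldots,0)$;
\STATE \textbf{for} $t=k,\ldots,2$ \textbf{do} $R_{t-1}\leftarrow\rank(f_t,R_t)$;
\FOR{$t=1,\ldots,k$}
\STATE $b_t\leftarrow[\,\rank(L_t,R_t,C)\ne\rank(L_t,R_t)\,]$;
\STATE $L_{t+1}\leftarrow\rank(L_t,b_tf_t)$;
\ENDFOR
\RETURN $(b_1,\ldots,b_k)$;
\end{algorithmic}
\end{algorithm}

\begin{table}[H]
\centering
\caption{A run of Algorithm~\ref{alg:simple}. Of the three pairs, only $(L_1,R_1)$ is consistent.\label{tab:example}}
\begin{tabular}{cccc|ccc}
\hline
$f_1$&$f_2$&$f_3$&$C$&$(L_1,R_1)$&$(L_2,R_2)$&$(L_3,R_3)$\\
\hline
1&0&1&1&$(0,1)$&$(0,1)$&$(0,0)$\\
1&1&1&0&$(0,3)$&$(0,1)$&$(1,0)$\\
1&1&0&1&$(0,2)$&$(0,0)$&$(1,0)$\\
0&0&0&0&$(0,0)$&$(0,0)$&$(0,0)$\\
\hline
&&&&$b_1=0$&$b_2=1$&$b_3=1$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
For every dataset with $k$ features and $n$ rows, Algorithm~\ref{alg:simple} simulates CWC on ciphertexts in $O(kn\log^3 n)$ time and $O(kn)$ space.
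\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rank}(a) and induction along each loop,
\[
L_t\sim(b_1f_1,\ldots,b_{t-1}f_{t-1}),\qquad R_t\sim(f_{t+1},\ldots,f_k).
\]
Suppose that $b_1,\ldots,b_{t-1}$ agree with the decisions of CWC. A zero column distinguishes no rows, so $(L_t,R_t)\sim G\setminus\{f_t\}$, the set that CWC tests at step $t$. By Lemma~\ref{lem:rank}(b), $b_t=1$ iff this set is inconsistent, that is, iff CWC keeps $f_t$. By induction, every $b_t$ is correct.

The algorithm calls $\rank$ fewer than $4k$ times, on columns of width at most $2w+1$. By Lemma~\ref{lem:rank}(c), these calls take $O(knw^3)$ time. The comparisons and products in Lines~4 and~5 take $O(knw)$ time, and no choice of operation depends on the data. The algorithm stores $O(k)$ columns of $n$ words each.
\end{proof}

This completes the proof of the result of~\cite{Wakiyama2025}.

\subsection{Improved Private CWC}

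One call of $\rank$ can absorb $w$ features at the same asymptotic cost as one feature. We can therefore save a factor of $w$ by working in blocks, provided that the tests inside a block are cheaper than sorting. For these tests we use Batcher's \emph{bitonic merger}~\cite{Batcher1968}. It is a fixed sequence of $O(nw)$ compare-and-swap steps that sorts any $n$ keys forming a non-decreasing run followed by a non-increasing run, either of which may be empty.

Such runs arise from the order of the reflected Gray code~\cite{Knuth2011}. For an $\ell$-bit string $x$, let $p(x)=(x_1,\,x_1\oplus x_2,\,\ldots,\,x_1\oplus\cdots\oplus x_\ell)$. The \emph{Gray order} puts $x\prec y$ iff $p(x)$ is lexicographically smaller than $p(y)$. This is a total order on $\ell$-bit strings, and a comparison takes $O(\ell)$ time. We have $p(0x)=0\,p(x)$ and $p(1x)=1\,\overline{p(x)}$, where the bar complements every bit, and $p(x)$ is a prefix of $p(xa)$. These identities give two familiar properties.
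\begin{enumerate}
\item[(G1)] Strings starting with $0$ precede those starting with $1$. Deleting the first bit preserves the order of the former and reverses that of the latter.
\item[(G2)] If $x\prec y$, then $xa\prec ya'$ for all bits $a,a'$.
\end{enumerate}

\begin{lemma}\label{lem:rotate}
Suppose that the rows, each carrying its class, are in Gray order of an $\ell$-bit key $(f,X)$, where $f$ has width one. On ciphertexts, we can compute $b=[X\text{ is inconsistent}]$, replace the key by $(X,bf)$, and put the rows in Gray order of the new key, using $O(\ell nw)$ time and $O(\ell n)$ bits.
\end{lemma}

\begin{proof}
By (G1), the rows with $f=0$ come first with $X$ non-decreasing, and those with $f=1$ follow with $X$ non-increasing. Since $f$ is constant on each run, (G2) shows that the same holds for the keys $(X,f)$. One bitonic merge therefore sorts the rows by $(X,f)$.

Now $X$ is non-decreasing by (G2), so rows with equal $X$ are consecutive, and
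\[
b=\bigvee_{i=2}^{n}\bigl[X[i-1]=X[i]\text{ and }C[i-1]\ne C[i]\bigr].
\]
Finally, replace $f$ by $bf$. If $b=1$, nothing changes. If $b=0$, the keys become $(X,0)$, which are sorted by (G2). The cost is that of one merge and $O(\ell n)$ further operations.
\end{proof}

Algorithm~\ref{alg:improved} cuts $f_1,\ldots,f_k$ into $m=\lceil k/w\rceil$ consecutive blocks $B_1,\ldots,B_m$ of at most $w$ features each. The columns $L_j$ and $R_j$ are now indexed by blocks.

\begin{algorithm}[H]
\caption{Private CWC by ranking blocks\label{alg:improved}}
\begin{algorithmic}[1]
\STATE let $L_1$ and $R_m$ be columns of width zero;
\STATE \textbf{for} $j=m,\ldots,2$ \textbf{do} $R_{j-1}\leftarrow\rank(B_j,R_j)$;
\FOR{$j=1,\ldots,m$}
\STATE copy $(B_j,L_j,R_j)$ and $C$ to a table $T$, and sort $T$ in Gray order of $(B_j,L_j,R_j)$;
\STATE \textbf{for} each $f_t\in B_j$ in turn \textbf{do} apply Lemma~\ref{lem:rotate} to $T$ and call the resulting bit $b_t$;
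\STATE \textbf{if} $j<m$ \textbf{then} $L_{j+1}\leftarrow\rank\bigl(L_j,(b_tf_t)_{f_t\in B_j}\bigr)$;
\ENDFOR
\RETURN $(b_1,\ldots,b_k)$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:improved}
Algorithm~\ref{alg:improved} simulates CWC on ciphertexts in $O(kn\log^2 n)$ time using $O(kn)$ encrypted bits.
\end{theorem}

\begin{proof}
As before, $R_j$ is equivalent under $\sim$ to the features after $B_j$, and $L_j$ to the columns $b_uf_u$ with $f_u$ before $B_j$. When $f_t$ is reached, the key of $T$ consists of $f_t$, the later features of $B_j$, the columns $L_j$ and $R_j$, and the columns $b_uf_u$ for the earlier features of $B_j$. Permuting rows together with their classes does not affect consistency. Thus, if $b_1,\ldots,b_{t-1}$ are correct, Lemma~\ref{lem:rotate} tests $G\setminus\{f_t\}$, and $b_t$ is correct too.

Let $s=\min\{k,w\}$, so that $ms\le2k$. All records have $O(s)$ bits, because for $k\le w$ there is only one block and $\rank$ is never called. Each block needs at most five sorts and at most $s$ applications of Lemma~\ref{lem:rotate}. These take $O(snw^2+s^2nw)=O(snw^2)$ time and $O(sn)$ bits. Multiplying by $m$ gives both bounds.
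\end{proof}

\section{Discussion}

CWC depends on a set of features only through the pairs of rows on which that set agrees. Ranking preserves this information in $\log n$ bits per row, and this is all that the theorem of Wakiyama et al.\ requires. The surrounding protocol is unchanged: the analyst evaluates a fixed circuit, and nothing is decrypted until the owner receives the result. The proof of Theorem~\ref{thm:main} also applies word for word to features and classes of $O(\log n)$ bits, with the width $2w+1$ replaced by $O(w)$.

We have not implemented either algorithm. Algorithm~\ref{alg:simple} was chosen for the brevity of its proof and uses up to eight sorts per feature, so we do not claim that it is faster in practice than the implementation in~\cite{Wakiyama2025}. Finding the data sizes at which Algorithm~\ref{alg:improved} becomes preferable is left for experiments.

\end{document}
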